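# Where Is the Elbow? Inconsistency and Repair of a Tuning-Free Mixture Proportion Estimator in Positive–Unlabeled Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The C-PS method of Lin and Long estimates a mixture proportion from a convex criterion built on classifier scores. Their theory thresholds this criterion, but their implementation uses its elbow, the point of largest second derivative. We determine what the elbow estimates. For every distribution satisfying their bounded density assumption, the elbow is inconsistent, even with the true classifier and however fast its grid is refined. More generally, suppose that the likelihood ratio falls from its maximum with exponent $s$. The elbow is then consistent on suitable grids if $s>3/2$, and inconsistent if $s<3/2$. In a basic Beta model it converges to zero whatever the true proportion. We repair the method by clipping the criterion and locating the steepest point of its logarithm. The new estimator has no grid or threshold and is consistent with any consistent classifier. Given a sufficiently accurate ranking, it attains the minimax rate $n^{-s/(2s+1)}$ for every $s$, with no logarithmic loss.

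## 1 Introduction

Consider independent observations

$$X_1,\dots,X_n\sim F=\alpha F_0+(1-\alpha)F_1,\qquad X_{L,1},\dots,X_{L,m}\sim F_1, \tag{1}$$

where $F$ and $F_1$ have densities $f$ and $f_1$. The first sample is the unlabeled set $U$ and the second is the positive set $P$. The identifiable part of $\alpha$ is $\alpha_0=1-\operatorname{ess\,inf}_{F_1} f/f_1$ (Blanchard et al., 2010). Throughout, $0<\alpha_0<1$ and $\pi=m/(m+n)\in(0,1)$ is fixed.

Lin and Long (2018) train a classifier to separate $P$ from $U$ and pass its scores to the one-dimensional method of Patra and Sen (2016). The combination, C-PS, produces a convex curve that measures how badly each candidate proportion fits. Their consistency theorem concerns the point where this curve crosses a threshold. Their experiments avoid choosing a threshold and use the elbow of the curve. We ask what the elbow converges to.

Patra and Sen introduced the elbow as a heuristic and reported simulations in which it fails. We know of no limit theory for it. Jain et al. (2016) also combine a classifier with corner detection, and Ramaswamy et al. (2016) justify a slope threshold for a kernel criterion under separability. Kostic and Fryzlewicz (2023) show that the knee of a different curve, the p-value plot, gives a conservative limit. The L-curve rule for inverse problems is likewise known not to converge in general (Hanke, 1996; Vogel, 1996).

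Rates for $\alpha_0$ are available in several settings. Rates at or near $n^{-1/2}$ hold when some region contains only positives (Nguyen and Matias, 2014; Scott, 2015; Garg et al., 2021). For monotone Lipschitz p-value densities, Genovese and Wasserman (2004) obtain $(\log n/n)^{1/3}$. Kulikov and Lopuhaä (2006) obtain rates without logarithms for the boundary value of a monotone density, using an offset matched to its order of flatness. Gao (2023) and Gao and Roquain (2026) study data-driven Storey estimators for false discovery rate control.

The classifier is what makes our question tractable. Its ROC curve is concave, so the isotonic regression in C-PS reduces to truncation in the limit. From this we obtain three results.

- The elbow has a phase transition at margin exponent $3/2$. All models satisfying the density assumption of Lin and Long lie on the inconsistent side.
- The thresholded estimator, although consistent, is polynomially slower than the minimax rate at every finite exponent.
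- A new estimator, C-LOG, attains the minimax rate at all exponents simultaneously. We know of no earlier estimator shown to do so with neither a tuning sequence nor a logarithmic loss.

Section 2 defines the estimators and Section 3 finds the limit of the criterion. Section 4 contains the main theorems, Section 5 treats Beta and Gaussian models, and Section 6 concludes. Proofs are in Section A.1 and the lemmas they use are in Section A.2.

## 2 Background and Proposed Procedure

### 2.1 The Classifier and Its ROC Curve

Write $\theta_0=1-\alpha_0$. The true classifier is $C=\pi f_1/\{\pi f_1+(1-\pi)f\}$. Thus $f_1/f=\Psi(C)$, where

$$\Psi(t)=\min\Big\{\frac{1-\pi}{\pi}\frac{t}{1-t},\ \frac1{\theta_0}\Big\}$$

is nondecreasing and Lipschitz on $[0,1]$.

Rank observations by $C$, highest first, and break ties with independent uniform variables. For a given observation, let $V$ be the probability that a fresh draw from $F$ outranks it. Under $F$, $V$ is uniform. Under $F_1$, its c.d.f. $L$ is the ROC curve. The density $\ell$ of $L$ is the nonincreasing rearrangement of $f_1/f$ under $F$. Hence $L$ is concave, $\ell(0):=\ell(0+)=1/\theta_0$, and $v\le L(v)\le v/\theta_0$.

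As in the theory of Lin and Long, the working classifier $C_n$ is trained on an independent sample. Conditionally on it, the same construction gives a curve $L_n$ with density $\ell_n\le1/\theta_0$, which need not be monotone.

All estimators below use only ranks. We say that the *ranking is exact* if $C_n$ is a strictly increasing function of $C$. That function may be unknown, as it is for p-values with a decreasing density.

### 2.2 The C-PS Criterion and Its Elbow

Let $N_i$ count the positive observations that outrank the $i$th ranked unlabeled observation. Put

$$M_i=nN_i/m,\qquad z_i(\theta)=i-1-\theta M_i.$$

Let $G_n$ and $G_{L,n}$ be the empirical c.d.f.s of the scores in $U$ and $P$. For a candidate proportion $\gamma=1-\theta$, the C-PS criterion is the smallest $L^2(G_n)$ distance between $G_n-\theta G_{L,n}$ and $\gamma W$, over all c.d.f.s $W$. At the $i$th ranked unlabeled score, $G_n-\theta G_{L,n}=\gamma-z_i/n$. The criterion therefore equals

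$$D_n(\theta)=n^{-3/2}\min\big\{\|z(\theta)-w\|:\ 0\le w_1\le\dots\le w_n\le n(1-\theta)\big\}, \tag{2}$$

with the Euclidean norm.

Take a mesh $h=h_n\to0$ with $1/h$ an integer, and define

$$\Delta_hD_n(\theta)=h^{-2}\{D_n(\theta+h)-2D_n(\theta)+D_n(\theta-h)\}.$$

The *elbow estimator* is $\tilde\alpha=1-\tilde\theta$, where $\tilde\theta$ is any maximizer of $\Delta_hD_n$ over $\{h,2h,\dots,1-h\}$. This is the double differencing rule of Patra and Sen.

### 2.3 Workflow for C-LOG

Keeping only the constraints $w_i\ge0$ in (2) gives the clipped criterion $D_n^+(\theta)=n^{-3/2}\|(-z(\theta))_+\|$. We read it on a logarithmic scale.

- **Step 1.** Rank $P$ and $U$ by $C_n$ and compute $M_1,\dots,M_n$.
- **Step 2.** Form $H(\theta)=1+n^3D_n^+(\theta)^2=1+\sum_{i=1}^n(\theta M_i-i+1)_+^2$.
- **Step 3.** Let $\hat\theta$ be any maximizer of $H'/H$ on $[0,1]$, and report $\hat\alpha=1-\hat\theta$.

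The function $H$ is convex, nondecreasing and continuously differentiable, with at most $n+1$ quadratic pieces. Step 3 can therefore be solved exactly in $O(n\log n)$ operations. It selects the point at which a thresholded estimate is least sensitive to a proportional change in the threshold. This idea is related to the quasi-optimality rule in inverse problems (Bauer and Reiß, 2008).

## 3 The Limit of the Criterion

Lin and Long make the following assumptions, requiring a polynomial rate in the first.

**Assumption A.** $\varepsilon_n:=n^{-1/2}+\mathbb E|C_n(X)-C(X)|\to0$, where $X\sim F$.

**Assumption B.** $C(X)$ has a bounded density under $F$ and under $F_1$.

With an exact ranking we may replace $C_n$ by $C$ and take $\varepsilon_n=n^{-1/2}$.

The elbow is governed by the behavior of $\ell$ near zero. Call the model *steep* if, for some $c>0$, $K>1$ and $s<3/2$,

$$\ell(v/K)-\ell(v)\ge cv^s\qquad(0<v<1). \tag{3}$$

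Call it *flat* if $\liminf_{v\downarrow0}\{\ell(0)-\ell(v)\}/v^{3/2}=0$.

Assumption B implies (3) with $s=1$ and $K=2$. Indeed, quantiles of $C(X)$ whose levels differ by $v/2$ are at least a constant times $v$ apart, and $t/(1-t)$ has derivative at least one.

The model has *margin exponent* $s\in(0,\infty)$ if

$$c_1v^s\le\ell(0)-\ell(v)\le c_2v^s\qquad(0<v<1)$$

for positive constants $c_1,c_2$. It has exponent $\infty$ if $\ell$ is constant near zero. An exponent below $3/2$ implies steepness, with $K^s=2c_2/c_1$. An exponent above $3/2$ implies flatness.

Define

$$\psi_\theta(v)=\theta L(v)-v,\qquad D(\theta)=\Big(\int_0^1\psi_\theta(v)_+^2\,dv\Big)^{1/2}.$$

For $\theta\in(\theta_0,1]$, the concave function $\psi_\theta$ is positive on an interval $(0,a)$ and negative on $(a,1]$. This defines $a=a(\theta)$. For $\theta\le\theta_0$ we have $D(\theta)=0$, and we set $a=0$. Put $q(\theta)=\int_0^aL(v)^2\,dv$.

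**Theorem 1.** *Under Assumption A, $D_n-D$ and $D_n^+-D$ are $O_P(\varepsilon_n)$ uniformly on $[0,1]$. On $(\theta_0,1]$,*

$$D''=\{q-(D')^2\}/D. \tag{4}$$

*If the model is steep, then $D\in C^2[0,1]$ and $D''(\theta_0)=0$. In that case*

$$\mathcal E=\{1-\theta:\ \theta\text{ maximizes }D''\}$$

*is a nonempty compact subset of $[0,\alpha_0)$.*

The proof is in Section A.1.1. Under Assumption B, then, the true proportion *minimizes* the second derivative of the limiting curve.

## 4 Estimation of $\alpha_0$

### 4.1 The Elbow

**Theorem 2.** *Suppose that the model is steep, as it is under Assumption B.*

*(a) Under Assumption A, if $h_n^2/\varepsilon_n\to\infty$, then $\operatorname{dist}(\tilde\alpha,\mathcal E)\to0$ in probability.*

*(b) If the ranking is exact, then $\operatorname{dist}(\tilde\alpha,\mathcal E\cup\{1\})\to0$ in probability for every sequence $h_n\to0$. The point $1$ can be omitted if $nh_n\ge\log^5n$.*

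*In both cases there is $\delta>0$ such that $\Pr(|\tilde\alpha-\alpha_0|>\delta)\to1$.*

Section A.1.2 gives the proof. Part (b) does not follow from uniform convergence, because on a fine grid sampling noise might create a corner at the right place. We exclude this by proving that the exact second derivative of $D_n$ converges uniformly on every interval $[\delta,1]$.

**Theorem 3.** *Suppose that the model is flat. Then $\tilde\alpha\to\alpha_0$ in probability in either of the following cases:*

*(a) Assumption A holds and $h_n\ge\varepsilon_n$;*

*(b) the ranking is exact and $nh_n\ge\log^5n$.*

This is proved in Section A.1.3. Together, Theorems 2 and 3 place the transition at exponent $3/2$.

### 4.2 C-LOG

The curve $D$ may leave zero smoothly, but $\log D$ always has unbounded slope near $\theta_0$. This is why C-LOG needs no corner. Below, $s/(2s+1)$ means $1/2$ when $s=\infty$.

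**Theorem 4.** *(a) Under Assumption A alone, $\hat\alpha\to\alpha_0$ in probability.*

*(b) Suppose that the model has margin exponent $s\in(0,\infty]$. Suppose also that $\|\phi_n\circ C_n-C\|_\infty=O_P(\zeta_n)$, where $\zeta_n\to0$ and the $\phi_n:[0,1]\to[0,1]$ are nondecreasing and possibly unknown. Then*

$$\hat\alpha-\alpha_0=O_P\big(n^{-s/(2s+1)}+\zeta_n\big).$$

The proof is in Section A.1.4. The classifier need not be calibrated, and an exact ranking has $\zeta_n=0$. The bound is uniform over models with the same margin constants and with $\alpha_0$ in a compact subset of $(0,1)$. Both margin inequalities are used in avoiding a logarithmic loss.

#### 4.2.1 Comparison with Thresholded C-PS

The estimator analyzed by Lin and Long has the form

$$\alpha^\dagger=\inf\{\gamma\in(0,1]:D_n(1-\gamma)\le t_n\},\qquad \sqrt n\,t_n\to\infty.$$

**Theorem 5.** *(a) Let $s\in(0,\infty]$. For suitable margin constants, no estimator has error $o_P(n^{-s/(2s+1)})$ uniformly over the models of exponent $s$ with $\alpha_0\in[1/4,3/4]$. This holds even if $F_1$ and an exact ranking are known.*

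*(b) In every model of exponent $s<\infty$, with an exact ranking,*

$$n^{s/(2s+3)}(\alpha_0-\alpha^\dagger)\to\infty\quad\text{in probability}.$$

Section A.1.5 contains the proof. At $s=1$, the elbow is inconsistent, thresholding is slower than $n^{-1/5}$, and C-LOG attains the optimal $n^{-1/3}$.

Theorems 1, 2(a) and 5(b) hold with the same proofs when a known positive distribution replaces its empirical version. Consequently the error bound $O_P(c_n/\sqrt n)$, stated for $t_n=c_n/\sqrt n$ and $c_n=o(n^{1/4})$ in Theorem 3 of Patra and Sen (arXiv version), needs a further hypothesis. The model of Section 5.1 with $b=2$ violates it.

## 5 Examples

### 5.1 Beta Alternatives

Let $F_1$ be uniform on $[0,1]$ and let $F_0=\mathrm{Beta}(1,b)$ with $b>1$. Then $\alpha_0=\alpha$.

**Corollary 1.** *Suppose that Assumption A holds and $h_n^2/\varepsilon_n\to\infty$. For every $\alpha\in(0,1)$, in probability,*

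$$\tilde\alpha\to\begin{cases}0,&1<b\le5/2,\\ \alpha,&b>5/2.\end{cases}$$

*With an exact ranking, $\hat\alpha-\alpha=O_P(n^{-(b-1)/(2b-1)})$ for every $b>1$.*

The Beta$(1,10)$ illustration of Patra and Sen is on the consistent side. With Beta$(1,2)$, the elbow asymptotically reports no negatives even when they make up 99% of $U$.

### 5.2 Gaussian Classes

**Corollary 2.** *Let $F_0$ and $F_1$ be Gaussian with a common covariance matrix and Mahalanobis distance $d>0$. Fix $\alpha\in(0,1)$. Then $\alpha_0=\alpha$, and Theorem 2 applies for every $d$. As $d\to\infty$, uniformly over $\gamma\in\mathcal E$,*

$$\alpha-\gamma=\exp\{-(7/6+o(1))d^2\}.$$

The bias is never zero, but it is very small for well separated classes. An inconsistent elbow can therefore look accurate in simulations. Both corollaries are proved in Section A.1.6.

## 6 Conclusion

The two versions of C-PS estimate different quantities under the bounded density assumption. The thresholded version converges slowly to $\alpha_0$, while the elbow stays away from it. C-LOG keeps the freedom from tuning that motivated the elbow and attains optimal rates.

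We have not classified the models that are neither steep nor flat, apart from Beta$(1,5/2)$. Our rate theorem needs uniform control of the classifier up to recalibration. All results are asymptotic, and we have not studied C-LOG numerically.

## References

Barbour, A. D. and Hall, P. (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* 95.

Bauer, F. and Reiß, M. (2008). Regularization independent of the noise level: an analysis of quasi-optimality. *Inverse Problems* 24.

Blanchard, G., Lee, G. and Scott, C. (2010). Semi-supervised novelty detection. *J. Mach. Learn. Res.* 11.

Clémençon, S. and Vayatis, N. (2009). Tree-based ranking methods. *IEEE Trans. Inform. Theory* 55.

Gao, Z. (2023). Adaptive Storey's null proportion estimator. arXiv:2310.06357.

Gao, Z. and Roquain, E. (2026). On min-Storey estimators for multiple testing and conformal novelty detection. arXiv:2603.17984.

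Garg, S., Wu, Y., Smola, A., Balakrishnan, S. and Lipton, Z. C. (2021). Mixture proportion estimation and PU learning: a modern approach. arXiv:2111.00980.

Genovese, C. and Wasserman, L. (2004). A stochastic process approach to false discovery control. *Ann. Statist.* 32.

Hanke, M. (1996). Limitations of the L-curve method in ill-posed problems. *BIT* 36.

Jain, S., White, M., Trosset, M. W. and Radivojac, P. (2016). Nonparametric semi-supervised learning of class proportions. arXiv:1601.01944.

Kostic, A. and Fryzlewicz, P. (2023). A change-point approach to estimating the proportion of false null hypotheses in multiple testing. arXiv:2309.10017.

Kulikov, V. N. and Lopuhaä, H. P. (2006). The behavior of the NPMLE of a decreasing density near the boundaries of the support. *Ann. Statist.* 34.

Lin, Z. and Long, J. P. (2018). A flexible procedure for mixture proportion estimation in positive–unlabeled learning. arXiv:1801.09834.

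Nagaev, S. V. (1970). On the speed of convergence of the distribution of maximum sums of independent random variables. *Theory Probab. Appl.* 15.

Nguyen, V. H. and Matias, C. (2014). On efficient estimators of the proportion of true null hypotheses in a multiple testing setup. *Scand. J. Statist.* 41.

Patra, R. K. and Sen, B. (2016). Estimation of a two-component mixture model with applications to multiple testing. *J. R. Stat. Soc. B* 78. arXiv:1204.5488.

Ramaswamy, H. G., Scott, C. and Tewari, A. (2016). Mixture proportion estimation via kernel embedding of distributions. arXiv:1603.02501.

Scott, C. (2015). A rate of convergence for mixture proportion estimation, with application to learning from noisy labels. *AISTATS*.

Vogel, C. R. (1996). Non-convergence of the L-curve regularization parameter selection method. *Inverse Problems* 12.

---

# Technical Notes

Write $\Lambda=\log n$. The letter $c$ denotes positive constants that may change from line to line. These constants, and those in $\lesssim$, do not depend on $n$ or $\theta$. Let $V_1<\dots<V_n$ be the transformed unlabeled observations, and set $V_0=0$ and $V_{n+1}=1$.

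## A.1 Proof of Theorems

### A.1.1 Proof of Theorem 1

We begin with the usual plug-in argument for ROC curves (compare Clémençon and Vayatis, 2009). Among sets of $F$-mass $v$, the top set for $C$ maximizes the integral of $\Psi(C)$, and the top set for $C_n$ maximizes that of $\Psi(C_n)$. Hence

$$0\le L(v)-L_n(v)\le2\int|\Psi(C_n)-\Psi(C)|\,dF.$$

Apply the Dvoretzky–Kiefer–Wolfowitz inequality to both samples, conditionally on $C_n$. Since $L_n$ and $\Psi$ are Lipschitz, we obtain

$$z_i(\theta)=-n\psi_\theta(i/n)+O_P(n\varepsilon_n)$$

uniformly in $i$ and $\theta$.

The function $-\psi_\theta$ is convex, vanishes at $0$, and equals $1-\theta$ at $1$. Its positive part is thus nondecreasing, with values in $[0,1-\theta]$. So the nearest nonnegative vector to $(-n\psi_\theta(i/n))_i$ satisfies all the constraints in (2). Distance to a set is 1-Lipschitz, and discretizing the $L^2$ norm costs $O(1/n)$. This proves the first claim.

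On $(\theta_0,1]$, the root $a$ is continuous. Differentiation under the integral gives $(D^2)'=2\int L\,(\psi_\theta)_+$ and $(D^2)''=2q$, which yields (4). Also $q\lesssim a^3$, and $(D')^2\le q$ by Cauchy–Schwarz.

Now assume (3), and let $\psi_{\max}=\max\psi_\theta$. Concavity gives $|\psi_\theta'(v)|\le\psi_{\max}/\min(v,a-v)$ on $(0,a)$. Therefore

$$\theta_0c(a/2)^s\le\psi_\theta'(a/(2K))-\psi_\theta'(a/2)\le2(K+1)\psi_{\max}/a.$$

Concavity also gives $D^2\ge a\psi_{\max}^2/3$. It follows that

$$D\gtrsim a^{3/2+s},\qquad 0\le D''\le q/D\lesssim a^{3/2-s}. \tag{A.1}$$

Since $\psi_{\max}\le(\theta-\theta_0)a/\theta_0$, we have $a^s\lesssim\theta-\theta_0$. Thus $D$, $D'$ and $D''$ all tend to zero as $\theta\downarrow\theta_0$, and $D\in C^2[0,1]$. Finally, $D(1)>0$ forces $\max D''>0$, whereas $D''=0$ on $[0,\theta_0]$. ∎

### A.1.2 Proof of Theorem 2

(a) Uniformly on the grid,

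$$\Delta_hD_n=\Delta_hD+O_P(\varepsilon_n/h^2)=D''+o_P(1).$$

Since $D''$ is continuous and $h\to0$, the maximizers of $\Delta_hD_n$ approach those of $D''$.

(b) Fix $0<\delta<\theta_0/8$. By Lemmas 1 and 3, with probability tending to one, $\Delta_hD_n(\theta)$ is a weighted average of $D_n''$ over $[\theta-h,\theta+h]$ at every grid point $\theta\ge2\delta$. By Lemma 3 it converges to $D''$ uniformly on these points. So $\tilde\theta$ either lies below $2\delta$ or approaches the maximizers of $D''$. As $\delta$ is arbitrary, the first claim follows.

Since $D_n$ is convex, nonnegative and nondecreasing,

$$\Delta_hD_n(\theta)\le\frac{D_n(\theta+h)-D_n(\theta)}{h^2}\le\frac{D_n(\theta')}{h(\theta'-\theta)}\qquad(\theta'\ge\theta+h). \tag{A.2}$$

Take $\theta'=\theta_0/2$. By Lemma 2(ii), the right side is $O_P(\Lambda^4/(nh))$ uniformly for $\theta\le2\delta$. This tends to zero if $nh\ge\Lambda^5$, so these points cannot be maximizers. ∎

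### A.1.3 Proof of Theorem 3

Given $\eta>0$, choose a small $v$ with $\ell(0)-\ell(v)\le\eta v^{3/2}$ and $u:=2\eta v^{3/2}<\min(\theta_0,\alpha_0)$. On $[0,v]$,

$$\psi_{\theta_0+u}'\ge(\theta_0+u)(1/\theta_0-u/2)-1\ge u/2.$$

Hence $\Delta_uD(\theta_0)=D(\theta_0+u)/u^2\ge1/(4\sqrt3\,\eta)$.

A second difference quotient of mesh $kh$ at a grid point is a weighted average of those of mesh $h$. Approximate $\theta_0$ and $u$ by multiples of $h$ and apply Theorem 1. Since $\eta$ is arbitrary, $\max\Delta_hD_n\to\infty$ in probability.

Fix a small $\delta>0$. On $[\theta_0+\delta/2,1]$, Lemma 1 gives $D_n''\le1/D_n(\theta_0+\delta/2)=O_P(1)$. For $\theta\le\theta_0-\delta$, use (A.2) with $\theta'=\theta_0-\delta/2$. The resulting bound is $O_P(1)$, by Theorem 1 in case (a) and by Lemma 2(ii) in case (b). So $\Pr(|\tilde\theta-\theta_0|<\delta)\to1$. ∎

### A.1.4 Proof of Theorem 4

The formula for $H$ defines it on all of $\mathbb R$. By convexity,

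$$H'(\theta)\le H(\theta+u)/u\qquad(u>0). \tag{A.3}$$

(a) Fix $\delta<\min(\theta_0,\alpha_0)$. Lemma 4(i) gives $H(\theta_0-\delta/2)=O_P(1)$. By (A.3) and $H\ge1$, the ratio $H'/H$ is $O_P(1)$ uniformly on $[0,\theta_0-\delta]$. On $[\theta_0+\delta,1]$, Cauchy–Schwarz and $M_i\le n$ give

$$H'/H\le2/D_n^+(\theta_0+\delta)=O_P(1).$$

By Theorem 1, the integral of $H'/H$ over $[\theta_0-\delta,\theta_0+\delta]$ is $3\log n+O_P(1)$. The maximizer therefore lies in this interval with probability tending to one.

(b) Condition on the training sample, and take $\rho$ and $T$ as in Lemma 4. We may assume that $\rho$ is small. Put $u_j=2^j\rho$.

Apply Markov's inequality and Lemma 4, with $\xi=2^{-j/40}$ in part (iv). The failure probabilities are summable in $j$. Given $\eta>0$, we can thus fix $J$, independent of $n$, such that the following hold together with probability at least $1-\eta$. First, $H(\theta_0+\rho)\le2^J\rho^2T(\rho)^3$. Second, for all $j\ge J$ with $u_j\le4$,

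$$c2^{-j/4}\le u_j^4H(\theta_0-u_j)\le2^{j/4},\qquad c\le\frac{H(\theta_0+u_j)}{u_j^2T(u_j)^3}\le2^{j/4}.$$

On this event $H(\theta_0+u_J)/H(\theta_0+\rho)\ge c2^J$, which exceeds $e$ if $J$ is large. Since $\theta_0+u_J\le1$ for small $\rho$,

$$\max_{[0,1]}H'/H\ge2^{-J}/\rho. \tag{A.4}$$

Let $\theta\in[0,1]$ satisfy $u_j\le|\theta-\theta_0|\le u_{j+1}$ with $j>J$. By (A.3) and monotonicity, $H'(\theta)/H(\theta)$ is at most

$$\frac{H(\theta_0+u_{j+2})}{u_{j+1}H(\theta_0+u_j)}\quad\text{if }\theta>\theta_0,\qquad \frac{H(\theta_0-u_{j-1})}{u_{j-1}H(\theta_0-u_{j+1})}\quad\text{if }\theta<\theta_0.$$

Both expressions are $\lesssim2^{-j/2}/\rho$. They fall below (A.4) once $j$ exceeds $2J$ by a constant. Hence $|\hat\theta-\theta_0|\lesssim4^J\rho$ on the event. ∎

### A.1.5 Proof of Theorem 5

(a) We use the standard two-point method. Let $F_1$ be uniform on $[0,1]$. For $s<\infty$, put

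$$f(x)=\tfrac12+\tfrac12(s+1)x^s,\qquad g(x)=\tfrac14(s+1)(t^s-x^s)_+,\qquad \tilde f=\frac{f+g}{1+\int g}.$$

Both densities are strictly increasing, so they share an exact ranking. Each exceeds its value at zero by an amount of order $x^s$, uniformly for small $t$. Both models therefore have exponent $s$, with common constants.

Their values of $\alpha_0$ differ by order $t^s$, and their $\chi^2$ divergence is $O(t^{2s+1})$. At $t=n^{-1/(2s+1)}$ the divergence between the product laws stays bounded, so no test separates them with vanishing error. This proves the claim. For $s=\infty$, let $F_0$ be uniform on $[1/2,1]$ and compare $\alpha=1/2$ with $\alpha=1/2+n^{-1/2}$.

(b) The margin condition gives $\psi_{\theta_0+u}(v)\le uv/\theta_0-cv^{1+s}$. Thus $a\lesssim u^{1/s}$ and $D(\theta_0+u)\lesssim u^{1+3/(2s)}$. Take $u=Rn^{-s/(2s+3)}$ with $R$ fixed. Theorem 1 gives $D_n(\theta_0+u)=O_P(n^{-1/2})=o_P(t_n)$. Hence $\Pr(\alpha^\dagger\le\alpha_0-u)\to1$ for every $R$. ∎

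### A.1.6 Proof of Corollaries 1 and 2

**Beta model.** The top set $[1-t,1]$ has $F$-mass $v=\theta_0t+\alpha t^b$. At this $v$ we have $L(v)=t$ and $\ell(v)=(\theta_0+\alpha bt^{b-1})^{-1}$. The margin exponent is therefore $s=b-1$. Theorem 3 settles the case $b>5/2$, and Theorem 4 gives the rate of $\hat\alpha$.

For $b\le5/2$, substitute $t=(u/\alpha)^{1/s}x$ to obtain

$$D(\theta_0+u)^2=u^2(u/\alpha)^{3/s}\int_0^1(x-x^b)^2(\theta_0+bux^s)\,dx.$$

So $D(\theta_0+u)=k_1u^r(1+k_2u)^{1/2}$, with $k_1,k_2>0$ and $r=1+3/(2s)\ge2$. Writing $y=k_2u/(1+k_2u)\in(0,1)$, we find

$$u^3D'''/D=r(r-1)(r-2)+\tfrac32r(r-1)y-\tfrac34ry^2+\tfrac38y^3>0.$$

Thus $D'$ is Lipschitz, and $D''$ vanishes below $\theta_0$ and is positive and strictly increasing above it. Since $\Delta_hD_n=\Delta_hD+o_P(1)$ uniformly, $\tilde\theta\to1$ in probability. ∎

**Gaussian model.** The ratio $Y=f_0/f_1$ is lognormal in each class, so $\alpha_0=\alpha$. The density of $C(X)$ is that of $Y$ times a Jacobian of order $(1+Y)^2$. It is therefore bounded, and Assumption B holds.

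The constants below do not depend on $d$. Let $\bar\Phi$ be the standard normal tail. The top sets have masses $\bar\Phi(x)$ under $F_1$ and $\bar\Phi(x+d)$ under $F_0$. Put $u(x)=\alpha\bar\Phi(x+d)/\bar\Phi(x)$, which decreases from $\alpha$ to $0$. Then $a(\theta_0+u(x))\asymp\bar\Phi(x)$.

The normal hazard rate has slope at least $1/2$ on $[0,\infty)$. Hence $u(x+1)\le u(x)/2$ for $x\ge0$ and $d\ge2$. It follows that $\psi_{\theta_0+u(x)}\ge u(x)L/2$ up to $a(\theta_0+u(x+1))$, and so

$$D(\theta_0+u(x))\gtrsim u(x)\bar\Phi(x+1)^{3/2}.$$

Equation (4) and Taylor's theorem at $\theta_0$ now give, respectively,

$$D''(\theta_0+u(x))\lesssim\frac{\bar\Phi(x)^3}{u(x)\bar\Phi(x+1)^{3/2}},\qquad \max D''\gtrsim\frac{\bar\Phi(x+1)^{3/2}}{u(x)}.$$

For $x=td\ge0$, both right sides have logarithm

$$d^2\big\{\tfrac56-\tfrac34(t-\tfrac23)^2\big\}+O(d(1+t)).$$

For $\theta\ge\theta_0+u(0)$, we have $D''\le1/D(\theta_0+u(0))\le\exp\{d^2/2+O(d)\}$. Every maximizer of $D''$ thus has $t=2/3+o(1)$. At such a point $\log u(td)=-d^2(t+1/2)+O(d)=-(7/6+o(1))d^2$. ∎

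## A.2 Lemmas

For $0<\theta<1$, let $w$ solve (2). Add two fixed endpoints:

$$z_0=w_0=M_0=0,\qquad z_{n+1}=w_{n+1}=n(1-\theta),\qquad M_{n+1}=n.$$

A *block* is a maximal interval of $\{0,\dots,n+1\}$ on which $w$ is constant. Define a linear map $\Pi$ as follows. On a block containing $0$ or $n+1$, it subtracts the entry at that index. On any other block, it subtracts the block mean. Put $q_n=n^{-3}\|\Pi M\|^2$, so that $q_n\le1$.

**Lemma 1.** *$D_n$ is convex and nondecreasing. Every block $[i,j]$ has $z_i\ge z_j$. If $i\ne0$, then $z$ has positive mean on each initial segment of the block. On $(0,1)$, $D_n^2$ is continuously differentiable and piecewise quadratic, with second derivative $2q_n$. Where $D_n>0$, apart from finitely many points,*

$$D_n''=\{q_n-(D_n')^2\}/D_n\le q_n/D_n.$$

*Proof.* Problem (2) is jointly convex in $(\theta,w)$, and $D_n(0)=0$. This gives the first claim, which is due to Patra and Sen.

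Consider a block with value $\bar w$. The Karush–Kuhn–Tucker conditions, which are necessary and sufficient, require two things. If the block omits $0$, then $z$ has mean at least $\bar w$ on every initial segment. If it omits $n+1$, then $z$ has mean at most $\bar w$ on every final segment. These conditions give the claims about blocks, and also $z-w=\Pi z$.

For a fixed partition, these conditions and the ordering of the block values are linear in $\theta$. So each of the finitely many partitions occurs on an interval, on which $n^3D_n^2=\|\Pi z(0)-\theta\Pi M\|^2$. Finally, substituting $w=(1-\theta)\omega$ makes the feasible set compact and independent of $\theta$. The minimizer is unique, so Danskin's theorem gives continuous differentiability. ∎

**Lemma 2.** *Let the ranking be exact. Fix $\delta\in(0,1)$, and fix $v_0\in(0,1)$ with $\ell(v_0)\ge1$. With probability tending to one, the following hold for all $\theta\in(0,1)$.*

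*(i) For $0\le i<j\le n+1$,*

$$|n(V_j-V_i)-(j-i)|\le\Lambda^2\sqrt{j-i},\qquad M_j-M_i\le\ell(V_i)(j-i)+\Lambda^2\sqrt{j-i},$$

*and $|z_i+n\psi_\theta(i/n)|\le\Lambda^2\sqrt i$.*

*(ii) A block $I=[i,j]$ with $\theta\ell(V_i)<1$ has $|I|\le5\Lambda^4/\{1-\theta\ell(V_i)\}^2$. On any block $I$, the entries of $\Pi M$ and $\Pi z$ are $O(|I|+\Lambda^4)$. In particular, $D_n(\theta)=O(\Lambda^4/n)$ for each fixed $\theta<\theta_0$.*

*(iii) If $\theta\ge\delta$, then $\|z-w\|\ge1/\sqrt2$. Moreover $\|z-w\|\gtrsim|I|/\Lambda^8$ for every block $I\subset[0,nv_0/2]$.*

*Proof.* (i) Apply Bernstein's inequality first to the uniform order statistics. Then condition on them and apply it to $N_j-N_i$, which is binomial with parameters $m$ and $L(V_j)-L(V_i)$. A union bound makes all deviations $O(\sqrt{(j-i)\Lambda}+\Lambda)$. The claims follow because $L$ is concave and Lipschitz.

(ii) From $z_i\ge z_j$ and (i),

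$$\{1-\theta\ell(V_i)\}(j-i)\le\Lambda^2\sqrt{j-i}+1.$$

This bounds the length. By (i), the oscillations of $M$ and $z$ on $I$ are $O(|I|+\Lambda^4)$. For fixed $\theta<\theta_0$, all blocks have length $O(\Lambda^4)$, which gives the last claim.

(iii) The largest of the values $n(V_{i+1}-V_i)$, $1\le i\le nv_0/2$, tends to infinity in probability. So does the number of positive observations in that gap. Hence some $i$ has $M_{i+1}-M_i\ge2/\delta$, and thus $z_{i+1}\le z_i-1$. This gives the first bound.

Let $J=\lceil\Lambda^2\rceil$. For integers $i\ge1$ and $k\ge\Lambda^5$ with $i+2Jk\le nv_0/2$, consider

$$M_{i+2jk}-2M_{i+(2j+1)k}+M_{i+(2j+2)k},\qquad0\le j<J. \tag{A.5}$$

Condition on an unlabeled sample that satisfies the spacing bound in (i). Temporarily give $P$ a Poisson$(m)$ number of points. The quantities (A.5) are then independent. Each is $n/m$ times a difference of independent Poisson variables with means $\gtrsim k$, whose point masses are $O(k^{-1/2})$. For small $c$, each is therefore at most $c\sqrt k$ in absolute value with probability at most $1/2$.

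Conditioning $P$ to have exactly $m$ points multiplies probabilities by at most $O(\sqrt m)$. So, outside an event of probability $O(n^{5/2}2^{-J})=o(1)$, every pair $(i,k)$ has a term in (A.5) exceeding $c\sqrt k$ in absolute value.

If $|I|<\Lambda^8$, the first bound in (iii) already gives the second. Otherwise take $k=\lfloor|I|/(4J)\rfloor$, and let $i$ run through the first $k$ positive indices of $I$. All indices in (A.5) then lie in $I$, where second differences of $z-w$ are $-\theta$ times those of $M$. Each residue class modulo $k$ thus contains a residual of size at least $c\delta\sqrt k/4$. Hence $\|z-w\|\gtrsim k$. ∎

**Lemma 3.** *Let the model be steep and the ranking exact. For every $\delta\in(0,1)$, $D_n$ is positive on $[\delta,1]$ with probability tending to one, and*

$$\operatorname*{ess\,sup}_{[\delta,1]}|D_n''-D''|\to0\quad\text{in probability}.$$

*Proof.* Work on the event of Lemma 2, whose part (iii) gives positivity. Constants may depend on $\delta$. Increasing $s$ if necessary, assume $1\le s<3/2$ in (3). Choose

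$$\tfrac14<\sigma<\tfrac1{2s+1},\qquad\text{and put}\qquad\bar a=\max\{a(\theta),n^{-\sigma}\}.$$

Then $n\bar a^{2s+1}$ exceeds a fixed positive power of $n$.

*Part 1: Block sizes.* Let $i_0=\lceil2Kn\bar a\rceil$. For $i_0\le i\le n$ we have $V_i\ge i/(2n)\ge K\bar a$. Since $\psi_\theta$ is nonincreasing beyond $a$, we have $\theta\ell(V_i/K)\le1$. Condition (3) then gives

$$1-\theta\ell(V_i)\gtrsim(i/n)^s. \tag{A.6}$$

A block starting at such an $i$ has length $\lesssim\Lambda^4(n/i)^{2s}=o(i)$. The squared lengths of these blocks thus sum to at most a constant times

$$\sum_{l\ge i_0}\Lambda^4(n/l)^{2s}\lesssim\Lambda^4n\bar a^{1-2s}\lesssim(n\bar a)^2.$$

No block $[i,j]$ has $i<i_0$ and $j\ge2i_0$. Indeed, $\psi_\theta(i_0/n)\le\psi_\theta(i/n)$, so Lemma 2(i) gives $z_{i_0}-z_i\ge-2\Lambda^2\sqrt{i_0}$. Bounding $z_j-z_{i_0}$ by Lemma 2(i) and (A.6), we would get

$$z_j-z_i\ge c\bar a^sj-3\Lambda^2\sqrt j>0,$$

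contrary to Lemma 1.

It follows that $\sum_I|I|^2\lesssim(n\bar a)^2$. Let $b_*$ be the largest block length. Then $b_*\lesssim n\bar a$, and Lemma 2(ii) gives

$$n^3q_n\lesssim\sum_I|I|^3+n\Lambda^8\lesssim b_*(n\bar a)^2. \tag{A.7}$$

*Part 2: An upper bound for $D_n''$.* Suppose first that $a\ge n^{-\sigma}$. Use $w_i\ge0$ and Lemma 2(i) for $i\le\lceil na\rceil$, together with (A.1). This gives

$$D_n\ge D-O(\Lambda^2a/\sqrt n)\gtrsim a^{3/2+s}.$$

By (A.7), $q_n\lesssim a^3$. Hence $D_n''\lesssim a^{3/2-s}$.

Suppose next that $a<n^{-\sigma}$. By Part 1, any block of length at least $\Lambda^8$ starts and ends at indices that are $o(n)$. The two bounds in Lemma 2(iii) therefore give $n^{3/2}D_n\gtrsim b_*/\Lambda^8$. With (A.7),

$$D_n''\le q_n/D_n\lesssim\Lambda^8n^{1/2-2\sigma}\to0.$$

Combining the two cases, uniformly almost everywhere on $[\delta,1]$,

$$0\le D_n''(\theta)\lesssim a(\theta)^{3/2-s}+o(1). \tag{A.8}$$

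*Part 3: Convergence above $\theta_0$.* Fix $\eta\in(0,\alpha_0)$ and let $\theta\ge\theta_0+\eta$. Both $a$ and $\max\psi_\theta$ are bounded below. Hence $\psi_\theta'\le-c$ beyond $a$, with $c$ depending on $\eta$.

Fix a small $\xi>0$ and let $k=\lfloor n(a-\xi)\rfloor$. By concavity, the mean of $\psi_\theta(l/n)$ over any interval $i\le l\le k$ is at least $\psi_\theta(k/n)/2\ge c\xi$. The mean of $z$ over that interval is therefore negative. By Lemma 1, $k$ belongs to the block of $0$.

Now consider a block $[i,j]$ with $j\ge n(a+\xi)$. The inequality $z_i\ge z_j$ gives $\psi_\theta(j/n)\ge\psi_\theta(i/n)-o(1)$, where $(n+1)/n$ is read as $1$. This forces $i>na$ and $j-i=o(n)$.

Consequently $(\Pi M)_i/n$ equals $L(i/n)+o(1)$ for $i\le k$, and is $o(1)$ for $i\ge n(a+\xi)$. In between it is bounded by one. Letting $\xi\downarrow0$ shows that $q_n\to q$ uniformly.

Thus $D_n^2-D^2$ and its second derivative tend to zero uniformly on $[\theta_0+\eta,1)$, and so does its first derivative. Since $D$ is bounded below there, $D_n''\to D''$ uniformly almost everywhere.

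On $[\delta,\theta_0+\eta]$, the bounds (A.1) and (A.8) make both second derivatives arbitrarily small when $\eta$ is small and $n$ is large. ∎

For the last lemma, condition on the training sample. In the setting of Theorem 4(b), put

$$\rho=n^{-s/(2s+1)}+\|\phi_n\circ C_n-C\|_\infty,\qquad T=T(u)=nu^{1/s},$$

with $1/\infty=0$. Then $u^2T(u)\ge(u/\rho)^2$ for $u\ge\rho$.

**Lemma 4.** *Let $0<u\le4$. For any model and classifier:*

*(i) $\mathbb EH(\theta_0-u)\lesssim u^{-4}$.*

*If the margin exponent is $s$ and $\rho\le\min(u,1)$, then also:*

*(ii) $\mathbb EH(\theta_0+u)\lesssim u^2T^3$;*

*(iii) $\Pr\{H(\theta_0+u)<cu^2T^3\}\lesssim(\rho/u)^2$;*

*(iv) $\Pr\{H(\theta_0-u)<c\xi^{10}u^{-4}\}\lesssim\xi$ for $0<\xi\le1$.*

*Proof.* Since $H=1$ for $\theta\le0$, consider $0\le\theta\le5$. Write

$$\theta M_i-i+1=\mu_i+e_i,\qquad\mu_i=n\theta L_n(i/n)-i.$$

Given $V_i$, the count $N_i$ is binomial with parameters $m$ and $L_n(V_i)$. Also $\mathbb E|nV_i-i|^8\lesssim i^4$, and $L_n$ is $1/\theta_0$-Lipschitz. Hence $\mathbb Ee_i^8\lesssim i^4$, which implies

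$$\sum_{i:\,\mu_i\le-ui}\mathbb E(\mu_i+e_i)_+^2\lesssim\sum_{i\ge1}\min(i,u^{-6}i^{-2})\lesssim u^{-4}. \tag{A.9}$$

(i) At $\theta=\theta_0-u$, every $i$ has $\mu_i\le-ui$, so (A.9) applies.

For the other parts we first show that

$$|\ell_n-\ell|\lesssim\rho\quad\text{almost everywhere}. \tag{A.10}$$

The value $\ell_n(v)$ is the conditional mean under $F$ of $\Psi(C(X))$, given rank $v$ under $C_n$. At that rank, $\phi_n(C_n(X))$ equals its own upper $v$-quantile. This value is within $\rho$ of both $C(X)$ and the upper $v$-quantile of $C(X)$. Since $\Psi$ is Lipschitz, (A.10) follows.

(ii) At $\theta=\theta_0+u$, we have $\mu_i\le ui/\theta_0$ for all $i$. By (A.10) and the lower margin bound, $\mu_i\le-ui$ once $i$ exceeds a large constant times $T$. For $s=\infty$ there are no such indices. Hence

$$\mathbb EH\lesssim1+u^2T^3+T^2+u^{-4}\lesssim u^2T^3.$$

(iii) We may assume that $u/\rho$ exceeds a large constant. By (A.10) and the upper margin bound, or constancy near zero if $s=\infty$, we have $\mu_i\ge ui/2$ for $i\le cT$. Restricted to these indices, $\|\mu\|\gtrsim uT^{3/2}$ and $\mathbb E\|e\|^2\lesssim T^2$. Since $\sqrt H\ge\|\mu\|-\|e\|$, Markov's inequality bounds the probability by a constant times $1/(u^2T)\le(\rho/u)^2$.

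(iv) For a small constant $\kappa$, put

$$k=\lfloor(\kappa\xi/u)^2\rfloor,\qquad x=\xi\sqrt k,\qquad r=\lfloor\xi^3k\rfloor.$$

If $r=0$, then $\xi^{10}u^{-4}\le4\kappa^{-4}$, and the claim follows from $H\ge1$. So assume $r\ge1$. Then $x\ge1$, $k\ge\xi^{-3}$ and $u\le\kappa$.

Let $v=4k/n$, which is at most $4\kappa^2\xi^2\rho^{1/s}$. By (A.10) and the margin condition, $\ell_n\ge\lambda:=1/\theta_0-K_1u$ on $[0,v]$. With $\theta=\theta_0-u$, we have

$$1\ge\theta\lambda\ge1-K_2u\ge1/2.$$

Here $K_1$ and $K_2$ do not depend on $\kappa$, provided that $\kappa$ is small.

The total variation distance between Binomial$(N,p)$ and Poisson$(Np)$ is at most $p$ (Barbour and Hall, 1984). At a cost $O(v)=O(\xi)$, we may therefore replace the two samples on $[0,v]$ by independent Poisson processes with intensities $n$ and $m\ell_n$. Thin the second to intensity $m\lambda$, which can only decrease its counts. Extend both processes homogeneously to $[0,\infty)$, and let $M_i^*$ be the resulting normalized counts.

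Then $W_i=M_i^*/\lambda-i$ is a centered random walk with rescaled geometric increments. Their variance is bounded above and below, and their third absolute moment is bounded. Except with probability $O(1/k)=O(\xi)$, the first $2k$ unlabeled points lie in $[0,v]$. In that case, for $i\le2k$ and small $\kappa$,

$$\theta M_i-i+1\ge\theta\lambda W_i-2K_2uk\ge\theta\lambda W_i-x.$$

We use the following theorem of Nagaev (1970). For a centered random walk, the Kolmogorov distance between the law of $\max_{i\le k}W_i/\sqrt{k\operatorname{Var}W_1}$ and that of $|N(0,1)|$ is $O(k^{-1/2})$. The constant depends only on a bound for the standardized third absolute moment. Thus

$$\Pr\Big(\max_{i\le k}W_i<5x\Big)\lesssim(x+1)/\sqrt k\lesssim\xi.$$

After first reaching $5x$, the walk stays above $4x$ for the next $r\le k$ steps, except with probability $O(r/x^2)=O(\xi)$. This follows from the strong Markov property and Kolmogorov's inequality. Each of these steps contributes at least $x^2$ to $H$. With probability $1-O(\xi)$, therefore,

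$$H(\theta_0-u)\ge rx^2\gtrsim\xi^5k^2\gtrsim\xi^9u^{-4}\ge\xi^{10}u^{-4}.\qquad∎$$
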